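\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\xs}{x^\star}
\newcommand{\Drift}{\mathrm{Drift}}

\title{Asymptotic Optimality in Stochastic Approximation\\ at a Sharp Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast stochastic approximation can converge when the gradient does not vanish at the optimum. Let $\kappa$ be a lower bound on the slope towards the optimum, and let $\sigma^2$ bound the second moment of the gradient estimate in each direction. In dimension $d$, with bounded third moments, the minimax expected error after $T$ samples is
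\[
\exp\Big\{-(1+o(1))\frac{\kappa^2T}{2(d+1)\sigma^2}\Big\}
\]
as $T\to\infty$ and then $\kappa/\sigma\to0$. With second moments alone, and at every noise level, the optimal almost sure linear rate lies between $\kappa^2/(2d\sigma^2)$ and $\kappa^2/(2d(\sigma^2-\kappa^2))$. We also find the trade-off between the linear rate and the probability of missing it, and show that active constraints replace $d$ by the dimension of the active face. In high dimension, Projected Stochastic Gradient Descent with geometric step sizes attains the optimal linear rate over subexponential horizons. The results provide a theory of asymptotic optimality in terms of exponents, as anticipated by Law, Walton and Yang.
\end{abstract}

\section{Introduction}

This paper concerns stochastic approximation at a \emph{sharp} minimum, where the slope towards the optimum stays above a constant $\kappa>0$. Law, Walton and Yang \cite{LWY} showed that the normal approximation fails there: errors have exponential tails, and linear convergence is possible despite the noise. They pointed out that no theory of asymptotic optimality covers this case \cite[Remark 2 and Appendix B]{LWY}, and suggested that such a theory should be about exponents \cite[Section 3.4]{LWY}.

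We develop this theory for problems that satisfy their gradient condition at a unique optimum. It is governed by one number,
\[
C=\frac{\kappa^2}{2\sigma^2},
\]
which takes the role of the Fisher information. When $\kappa/\sigma$ is small, the best almost sure linear rate is $C/d$. The best exponent for the expected error is $C/(d+1)$. For a slower rate $R$, the probability that no iterate comes within $e^{-RT}$ of the optimum has best exponent $(\sqrt C-\sqrt{dR})^2$. Each statement consists of an algorithm and a lower bound for all algorithms. Our algorithms need neither convexity nor knowledge of the noise distribution.

The relevant earlier work is as follows.

\smallskip
\noindent\textit{Asymptotic Optimality and Lower Bounds.}
For smooth objectives, averaging attains the optimal limiting covariance \cite{PJ}. This theory extends to constraints and active manifolds \cite{DR,DDJ}, but the covariance is zero at a sharp minimum. Information-theoretic lower bounds give optimal polynomial rates under other growth conditions \cite{RR,RS}. Recently, van Parys \cite{vP} found the optimal failure exponent for general convex objectives at a fixed accuracy. In our setting the accuracy itself decays exponentially.

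\smallskip
\noindent\textit{Sharp Objectives and Linear Convergence.}
Geometric step sizes give linear convergence without noise \cite{Goffin} and with noise \cite{XLY,DDC,LWY}. The bounds in \cite[Theorem 2.2]{DDC} and \cite[Theorem 5]{LWY} reach error $\epsilon$ with probability $1-\delta$ in $O(\log\epsilon^{-1}[\log\log\epsilon^{-1}+\log\delta^{-1}])$ samples. For the expected error this gives $\exp(-c\sqrt T)$. These works do not identify an optimal rate.

\smallskip
\noindent\textit{Noisy Bisection.}
In one dimension the problem is related to probabilistic bisection \cite{Horstein,BZ,WFH}. Root finding at a jump is studied in \cite{FHW,YBR}, and \cite{FHW} obtains exponential convergence. The closest result with a sharp constant is that of Gretta and Price \cite{GP}. They attain channel capacity for one-dimensional search with binary responses whose probabilities are unknown and monotone. Emamjomeh-Zadeh, Kempe and Singhal \cite{EKS} search a graph by querying a weighted median and updating multiplicative weights, and we use this design. In $\mathbb R^d$, however, only one component of the mean gradient has a guaranteed sign, and the noise may change with the query. There is no likelihood with which to update the weights.

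\smallskip
\noindent\textit{Error Exponents, Multiplicative Weights and Drift Bounds.}
The function $\rho C/(1+\rho)$ in our bounds is Gallager's function for a very noisy channel \cite{Gallager}. Its connection with moments of an estimation error is known when a transmitter is free to choose the code \cite{Merhav}. Our lower bound is an instance of the hypothesis testing converse \cite{PPV}. One of our weight updates adapts the update of \cite{GSE}. The other rests on an inequality that interpolates between those of Catoni \cite{Catoni} and Delyon \cite{Delyon}. Adding fresh weight at each step is familiar from tracking experts \cite{BW}, and our output rule resembles the heaviest subtree rule of \cite{SZ}. As in \cite{LWY}, tail bounds come from an exponential drift argument in the manner of Hajek \cite{Hajek}.

\smallskip
Our main contribution is to show that these coding exponents are attainable from stochastic gradients in every dimension, under moment conditions only. This includes turning the queries into a single estimate without loss in the exponent.

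\subsection{Organization.}

Section \ref{sec:setting} sets out the model. Section \ref{sec:main} gives the intuition and states the results. Section \ref{sec:proofs} contains the proofs, except for one elementary inequality that is proved in the appendix. Section \ref{sec:apps} gives two applications.

\section{Problem setting and initial assumptions}\label{sec:setting}

\noindent\textit{Basic Notation.}
The norm is Euclidean, $B(x,r)$ is a closed ball, and $\Phi$ is the standard normal distribution function. The constraint set $\X\subset\mathbb R^d$ is compact and convex, with projection $\Pi_\X$. We choose the unit of length so that its diameter is at most $1$.

\smallskip
\noindent\textit{Stochastic Iterations.}
At time $t=0,1,\dots$ an algorithm chooses $x_t\in\X$, possibly at random, and observes a gradient estimate $c_t\in\mathbb R^d$. After $T$ observations it reports $\hat x_T\in\X$. A \emph{problem} consists of a point $\xs\in\X$ and the conditional laws of $c_t$ given the history up to and including $x_t$. We write $\E_t$ for expectation given that history. Fix known constants $0<\kappa<\sigma$. The next two conditions are assumed throughout, for every history.

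\begin{assumption}[Gradient Condition]
\begin{equation}\label{A1}
\E_t[c_t]^\top(x_t-\xs)\ge\kappa\|x_t-\xs\|. \tag{A1}
\end{equation}
\end{assumption}

\begin{assumption}[Second Moment Condition] For every unit vector $v$,
\begin{equation}\label{A2}
\E_t[(v^\top c_t)^2]\le\sigma^2. \tag{A2}
\end{equation}
\end{assumption}

Condition \eqref{A1} is Condition (D1) of \cite{LWY} for a unique optimum. It holds if $\E_t[c_t]$ is a subgradient of a convex function $l$ with $l(x)-l(\xs)\ge\kappa\|x-\xs\|$. The following condition is used only where stated.

\begin{assumption}[Third Moment Condition] For a constant $M\ge3$ and every unit vector $v$,
\begin{equation}\label{A3}
\E_t[|v^\top c_t|^3]\le M\sigma^3. \tag{A3}
\end{equation}
\end{assumption}

We define
\[
C=\frac{\kappa^2}{2\sigma^2},\qquad
C_+=\frac{\kappa^2}{2(\sigma^2-\kappa^2)},\qquad
C_-=\Big(1-\frac{14M\kappa}{\sigma}\Big)C .
\]
The ratios of these constants tend to $1$ as $\kappa/\sigma\to0$. In queueing terms, this is the heavy traffic limit.

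\smallskip
\noindent\textit{Location of the Optimum.}
Let $\mu$ be a probability measure on $\X$ that is not a point mass. For $k>0$ and a closed set $\Theta\subseteq\X$, we call $(\Theta,\mu)$ \emph{$k$-regular} if $\mu(\Theta)=1$ and, for some constant $A$,
\[
\mu(B(\theta,r))\ge r^k/A\quad(\theta\in\Theta,\ 0<r\le1),\qquad
\mu(B(x,r))\le Ar^k\quad(x\in\mathbb R^d,\ r>0).
\]
The main example is $\Theta=\X$ with nonempty interior, $\mu$ uniform and $k=d$.

\smallskip
\noindent\textit{Cone Problems.}
All our lower bounds use the convex objectives $l_\theta(x)=\kappa\|x-\theta\|$ with
\begin{equation}\label{eq:cone}
c_t=\kappa\frac{x_t-\theta}{\|x_t-\theta\|}+\sqrt{\sigma^2-\kappa^2}\,Z_t ,
\end{equation}
where the $Z_t$ are independent $N(0,I_d)$. When $x_t=\theta$, the fraction is replaced by a fixed unit vector. We write $\Pp_\theta$ for the law of the run. Conditions \eqref{A1} and \eqref{A2} hold with $\xs=\theta$. Condition \eqref{A3} holds because $\E_t[(v^\top c_t)^4]\le3\sigma^4$.

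\section{Main Results}\label{sec:main}

\subsection{Informal description of the main result}

Consider a cone problem with $\kappa\ll\sigma$. Each observation carries at most about $C$ nats of information on $\theta$. Locating $\theta$ to accuracy $z$ takes $d\log(1/z)$ nats. This suggests a typical error of $e^{-CT/d}$.

The expected error is larger, because of rare runs in which the noise hides part of the slope. The slope appears to be $\kappa'<\kappa$ with probability about $\exp\{-T(\kappa-\kappa')^2/(2\sigma^2)\}$. The error is then at least about $\exp\{-T\kappa'^2/(2d\sigma^2)\}$. The product of these two terms is largest at $\kappa'=d\kappa/(d+1)$, where it equals $e^{-CT/(d+1)}$.

To attain these limits, we give each candidate $\theta$ a weight and let it bet that $c_t$ points away from $\theta$. If $x_t$ is the geometric median of the weights, the bets cancel and the total weight does not grow. By \eqref{A1}, the weight near $\xs$ grows geometrically while the queries stay away from $\xs$. So the queries must come close to $\xs$.

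It remains to decide which queries were close. A separate testing stage would use a fixed fraction of the samples and reduce the exponent. Instead we add a little weight around every query, at every scale. Once the algorithm has been near $\xs$, this makes each further query at a wrong location of comparable distance twice as costly in the exponent. A factor of two is what a majority vote between two locations requires.

\subsection{The Minimax Exponent}

Let $(\Theta,\mu)$ be $k$-regular and define
\[
\mathcal R_T(p)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \E\|\hat x_T-\xs\|^p ,
\]
where the supremum is over problems with $\xs\in\Theta$ that satisfy \eqref{A1}--\eqref{A3}.

\begin{theorem}\label{thm:main}
For $0<p\le k$,
\[
\frac{p}{k+p}\,C_-\ \le\ \liminf_{T\to\infty}\frac{-\log\mathcal R_T(p)}{T}\ \le\ \limsup_{T\to\infty}\frac{-\log\mathcal R_T(p)}{T}\ \le\ \frac{p}{k+p}\,C_+ .
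\]
The left-hand bound is attained by one algorithm that does not depend on $p$ or $T$. If \eqref{A3} is dropped, the inequalities hold for every $p>0$ with the left-hand side replaced by $pC/(k+2p)$.
\end{theorem}

Take $k=d$ and let $\kappa/\sigma\to0$. The optimal exponent is then $(1+o(1))\kappa^2/(2(d+1)\sigma^2)$ for the expected error. For the mean squared error it is $(1+o(1))\kappa^2/((d+2)\sigma^2)$ when $d\ge2$. For a sharp convex objective, $l(x)-l(\xs)$ lies between $\kappa\|x-\xs\|$ and $\sigma\|x-\xs\|$, so the same exponents hold for the optimality gap.

\subsection{A Geometric Median Algorithm}\label{sec:alg}

For $j\in\mathbb Z_+$, let $r_j=2^{-j}$ and $w_j=1/((j+1)(j+2))$, so that $\sum_jw_j=1$. A \emph{candidate} is a triple
\[
\omega=(\theta,j,s)\in\Omega:=\X\times\mathbb Z_+\times(0,1),
\]
which gives a location, a scale and a stake. We use probability measures $\Gamma_0,\Gamma_1,\dots$ on $\Omega$. Under each of them, $j$ has law $w$ and $s$ is independent and uniform. Under $\Gamma_0$, the location $\theta$ is independent with law $\mu$. Under $\Gamma_{t+1}$, it is $\Pi_\X(x_t+10r_jU)$, with $U$ independent and uniform on $B(0,1)$.

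The algorithm keeps a finite measure $W_t$ on $\Omega$, with $W_0=w_0\Gamma_0$. With $h_j(y)=\int_0^y\min\{1,2y'/r_j\}\,dy'$, it iterates
\begin{subequations}
\begin{align}
x_t&\in\operatorname*{argmin}_{x\in\X}\int\lambda_t(\omega)\,h_j(\|x-\theta\|)\,W_t(d\omega),\label{eq:query}\\
W_{t+1}(d\omega)&=F_t(\omega)W_t(d\omega)+w_{t+1}\Gamma_{t+1}(d\omega).\label{eq:update}
\end{align}
\end{subequations}
To specify the rates $\lambda_t>0$ and factors $F_t>0$, let
\[
u_t(\omega)=\frac{x_t-\theta}{\|x_t-\theta\|},\qquad
\varphi_t(\omega)=\min\Big\{1,\frac{2\|x_t-\theta\|}{r_j}\Big\},
\]
with $u_t(\omega)=0$ if $\theta=x_t$. Let $\nu_t$ be the probability measure proportional to $\lambda_t\varphi_tW_t$. It is well defined because $\mu$ is not a point mass. We consider two rules.

\smallskip
\noindent\textit{Rule I.} Let $\lambda_t(\omega)=s\kappa/\sigma^2$ and $L=\sigma^2/(4\kappa)$. Let $g_t(\omega)$ be $u_t(\omega)^\top c_t$ clipped to $[-L,L]$. Set
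\[
F_t=1+\lambda_t\varphi_t\,(g_t-\bar g_t),\qquad \bar g_t=\int g_t\,d\nu_t .
\]
Note that $|F_t-1|\le s/2$.

\smallskip
\noindent\textit{Rule II.} Given deterministic numbers $\rho_t>0$, let $\lambda_t=\kappa/((1+\rho_t)\sigma^2)$ and $\zeta_t(\omega)=\lambda_tu_t(\omega)^\top c_t$. Set
\[
F_t=(1-\varphi_t+\varphi_t\psi_t)^{-1/\rho_t},\qquad
\psi_t=1-\rho_t\zeta_t+\frac{\rho_t(1+2\rho_t)}6\zeta_t^2+\frac{\rho_t(2+\rho_t)}6\int\zeta_t^2\,d\nu_t .
\]
Lemma \ref{lem:ineq} below shows that $\psi_t>0$.

\smallskip
\noindent\textit{The Estimate.} Let $n_j(y)=\#\{t<T:x_t\in B(y,r_j)\}$ and $y_0=x_0$. Define
\begin{equation}\label{eq:output}
y_j\in\operatorname*{argmax}_{y\in\X\cap B(y_{j-1},4r_j)}n_j(y)\quad(j\ge1),\qquad
\hat x_T=\lim_{j\to\infty}y_j .
\end{equation}
The sets of optimizers in \eqref{eq:query} and \eqref{eq:output} are compact, and we take the lexicographically first point. For $0<z\le1$, write
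\[
\Lambda=T+2+\log_2(12/z),\qquad \mu_z=\mu\big(B(\xs,z/(24T))\big).
\]

\begin{theorem}\label{thm:tail}
For each $\rho>0$ there is a constant $K=K(d,\rho)$ such that the following hold for all $T\ge1$ and $0<z\le1$.

\noindent a) Assume \eqref{A3}, $C_->0$ and $\rho<1$. Under Rule I,
\[
\Pp(\|\hat x_T-\xs\|>z)\le\Lambda^K\mu_z^{-\rho}\exp\Big\{-\frac{\rho\,C_-T}{1+\rho}\Big\}.
\]
b) Under Rule II with $\rho_t\equiv2\rho$,
\[
\Pp(\|\hat x_T-\xs\|>z)\le\Lambda^K\mu_z^{-\rho}\exp\Big\{-\frac{\rho\,CT}{1+2\rho}\Big\}.
\]
c) Under Rule II with $\rho_t\equiv\rho$,
\[
\Pp\Big(\min_{t<T}\|x_t-\xs\|>z\Big)\le\Lambda^K\mu_z^{-\rho}\exp\Big\{-\frac{\rho\,CT}{1+\rho}\Big\}.
\]
\end{theorem}

\subsection{A Lower Bound for Every Algorithm}

\begin{theorem}\label{thm:lower}
Let $(\Theta,\mu)$ be $k$-regular and suppose $\delta:=(T+1)Az^k<1$. For every algorithm there is $\theta\in\Theta$ such that
\[
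\Pp_\theta\big(\text{none of }x_0,\dots,x_{T-1},\hat x_T\text{ lies in }B(\theta,z)\big)\ \ge\ \Phi\big(-\Phi^{-1}(\delta)-\sqrt{2C_+T}\big).
\]
\end{theorem}

Theorems \ref{thm:tail} and \ref{thm:lower} give the trade-off between speed and confidence.

\begin{corollary}\label{cor:trade}
Let $(\Theta,\mu)$ be $k$-regular and $0<kR<C$. Let $P_T$ be the minimax probability of the event $\{\min_{t<T}\|x_t-\xs\|>e^{-RT}\}$, over problems with $\xs\in\Theta$ that satisfy \eqref{A1} and \eqref{A2}. Then, as $T\to\infty$,
\[
\big(\sqrt C-\sqrt{kR}\big)^2-o(1)\ \le\ \frac{-\log P_T}{T}\ \le\ \big(\sqrt{C_+}-\sqrt{kR}\big)^2+o(1).
\]
Under \eqref{A3}, and for $C_-/4<kR<C_-$, the same holds for the event $\{\|\hat x_T-\xs\|>e^{-RT}\}$ with $C_-$ in place of $C$.
\end{corollary}

\subsection{Almost Sure Rates and Superefficiency}

The next result needs only second moments. It is stated in terms of the local dimension
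\[
k(x)=\limsup_{r\to0}\frac{\log\mu(B(x,r))}{\log r},
\]
which equals $k$ on $\Theta$ when $(\Theta,\mu)$ is $k$-regular.

\begin{theorem}\label{thm:as}
a) Under Rule II with $\rho_t=(t+1)^{-1/2}$, almost surely
\[
\limsup_{T\to\infty}\frac1T\log\|\hat x_T-\xs\|\le-\frac{C}{k(\xs)},
\]
where the right-hand side is $-\infty$ if $k(\xs)=0$.

\noindent b) Let $(\Theta,\mu)$ be $k$-regular. For every algorithm and $\mu$-almost every $\theta$, $\Pp_\theta$-almost surely
\[
\liminf_{T\to\infty}\frac1T\log\|\hat x_T-\theta\|\ge-\frac{C_+}{k}.
\]
\end{theorem}

Thus, in the long run, the optimal number of samples needed to divide the error by $e$ lies between $2k(\sigma^2/\kappa^2-1)$ and $2k\sigma^2/\kappa^2$. Part b) is the counterpart of Le Cam's theorem \cite{LeCam} that superefficiency is confined to a null set.

\subsection{Projected Stochastic Gradient Descent in High Dimension}

The algorithm of Section \ref{sec:alg} integrates over $\Omega$, and we make no claim about its arithmetic cost. When $d$ is large, the rate $C/d$ is also attained by Projected Stochastic Gradient Descent (PSGD), $x_{t+1}=\Pi_\X(x_t-\alpha_tc_t)$. The step sizes are a slightly slowed version of Goffin's \cite{Goffin}.

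\begin{theorem}\label{thm:psgd}
Suppose that $\E_t\exp\{(v^\top c_t)^2/(M'\sigma^2)\}\le2$ for every unit vector $v$. For $\eta\in(0,1)$, let
\[
b_t=\Big(1+(1-\eta)\frac{\kappa^2}{d\sigma^2}\Big)^{-t/2},\qquad
\alpha_t=\frac{\kappa\,b_t}{d\sigma^2}.
\]
There is $c>0$, depending only on $M'$, such that for all $T\ge1$ PSGD satisfies
\[
\Pp\big(\|x_t-\xs\|\le2b_t\text{ for all }t\le T\big)\ge1-7T\exp(-c\eta^{3/2}d).
\]
\end{theorem}

Fix $\kappa/\sigma$ and $M'$, and let $d\to\infty$ with $T/d\to\infty$ and $\log T=o(d)$. If $\eta\to0$ slowly enough, PSGD has error at most $\exp\{-(1-o(1))CT/d\}$ with probability tending to one. Conversely, let $\X$ be a ball of diameter $1$, for which $A=2^d$. By Theorem \ref{thm:lower}, for fixed $\epsilon>0$, the worst-case probability that any algorithm reaches error $\exp\{-(1+\epsilon)C_+T/d\}$ tends to zero.

\begin{remark}[Scope]
Our upper and lower exponents agree as $\kappa/\sigma\to0$, and differ by the stated factors at a fixed ratio. For the estimate $\hat x_T$ they are not matched when $p>k$, or at rates with $kR\le C_-/4$. The lower bounds apply to classes that contain the cone problems. Narrower classes, such as linear programs, can be easier.
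\end{remark}

\section{Proofs}\label{sec:proofs}

We prove Theorems \ref{thm:tail} and \ref{thm:lower} first. Theorem \ref{thm:main}, Corollary \ref{cor:trade} and Theorem \ref{thm:as} then follow quickly. The proof of Theorem \ref{thm:psgd} is independent of the rest.

\subsection{Proof of Theorem \ref{thm:tail}}

The argument has four steps. Lemma \ref{lem:mass} shows that the total weight never exceeds one. Lemma \ref{lem:drift} gives a drift condition for candidates near $\xs$. Lemma \ref{lem:lyap} uses these facts to bound the number of distant queries. Lemma \ref{lem:output} describes how the estimate can fail. Proposition \ref{prop} combines the four steps.

\subsubsection{The total weight.}

We need the following inequality, which is proved in the appendix. The case $\rho=1$ is used in \cite{Catoni}, and the limit $\rho\to0$ in \cite{Delyon}.

\begin{lemma}\label{lem:ineq}
For $\rho>0$, the polynomials
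\[
P(y)=1-\rho y+\frac{\rho(1+2\rho)}6y^2,\qquad Q(y)=1+y+\frac{2+\rho}6y^2
\]
are positive on $\mathbb R$, and $P(y)^{-1/\rho}\le Q(y)$ for all $y$.
\end{lemma}

\begin{lemma}\label{lem:mass}
Under either rule, $\int u_t\,d\nu_t=0$ and $W_t(\Omega)\le1$ for all $t$.
\end{lemma}

\begin{proof}
Projection onto $\X$ does not increase the distance to any $\theta\in\X$. So $x_t$ minimizes the integral in \eqref{eq:query} over all of $\mathbb R^d$. The function $x\mapsto h_j(\|x-\theta\|)$ is differentiable and $1$-Lipschitz, with gradient $\varphi_tu_t$ at $x_t$. Differentiating under the integral gives $\int u_t\,d\nu_t=0$.

Since $\sum_tw_t=1$, it remains to show that $\int(F_t-1)\,dW_t\le0$. Under Rule I this integral is a multiple of $\int(g_t-\bar g_t)\,d\nu_t=0$.

Under Rule II, write $\rho=\rho_t$, $V=\frac{2+\rho}6\int\zeta_t^2\,d\nu_t$ and $D=1+\rho V$. Since $D\ge1$, we have $\psi_t\ge DP(\zeta_t/D)$. Lemma \ref{lem:ineq} and $\int\zeta_t\,d\nu_t=0$ give
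\[
\int\psi_t^{-1/\rho}\,d\nu_t\le D^{-1/\rho}\int Q(\zeta_t/D)\,d\nu_t=D^{-1/\rho}(1+V/D^2)\le1 .
\]
The last inequality holds because $\log D\ge1-1/D=\rho V/D$. By convexity, $F_t-1\le\varphi_t(\psi_t^{-1/\rho}-1)$. Here $\lambda_t$ is constant, so $\nu_t$ is proportional to $\varphi_tW_t$, and the claim follows.
\end{proof}

\subsubsection{The drift condition.}

Fix $T\ge1$. For $j\in\mathbb Z_+$ and an interval $S\subseteq(0,1)$, define
\[
I_t^j=\mathbb I\big[\|x_t-\xs\|>r_j\big],\qquad
G_j(S)=\big(\X\cap B(\xs,r_j/(2T))\big)\times\{j\}\times S .
\]
For $\rho>0$ and $a\ge0$, we say that $\Drift(\rho,a)$ holds if
\[
\E_t\big[F_t(\omega)^{-\rho}\big]\le\exp(-aI_t^j+\epsilon_t)\qquad\text{for all }j\in\mathbb Z_+,\ t<T,\ \omega\in G_j(S),
\]
for some interval $S$ of length at least $1/((1+\rho)T)$ and some deterministic $\epsilon_t\ge0$ with $\sum_{t<T}\epsilon_t\le3$.

\begin{lemma}\label{lem:drift}
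a) Assume \eqref{A3} and $C_->0$. Under Rule I, $\Drift(\rho,\rho C_-/(1+\rho))$ holds for every $\rho>0$.

\noindent b) Under Rule II with $\rho_t\equiv\bar\rho$, $\Drift(\rho,\rho C/(1+\bar\rho))$ holds for $0<\rho\le\bar\rho$.

\noindent c) Under Rule II with $\rho_t=(t+1)^{-1/2}$, $\Drift(\rho,\rho C)$ holds for $0<\rho\le T^{-1/2}$.
\end{lemma}

\begin{proof}
Fix $\omega\in G_j(S)$ and drop the index $t$ from $\lambda,\varphi,u,g,\nu,F$. Condition \eqref{A2} gives $\|\E_tc_t\|\le\sigma$. With \eqref{A1} and $\kappa<\sigma$, this gives
\[
\E_t[c_t]^\top(x_t-\theta)\ge\kappa\|x_t-\theta\|-2\sigma\|\theta-\xs\|.
\]
Now $\varphi u=(x_t-\theta)/\max\{\|x_t-\theta\|,r_j/2\}$ and $\|\theta-\xs\|\le r_j/(2T)$. Also, $I_t^j=1$ implies $\|x_t-\theta\|>r_j/2$. Therefore
\begin{equation}\label{eq:geom}
\varphi\,\E_t[u^\top c_t]\ge\kappa\varphi-\frac{2\sigma}T\qquad\text{and}\qquad\varphi\ge I_t^j .
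\end{equation}

\noindent\textit{Part a).} Take $S=\big(\frac{1-1/T}{1+\rho},\frac1{1+\rho}\big]$, so that $(1+\rho)\lambda\le\kappa/\sigma^2$. For $y\ge0$ we have $(y-L)_+\le4y^3/(27L^2)$. Hence, for every candidate, the clipping error satisfies
\[
\E_t|u^\top c_t-g|\le b:=\frac{4M\sigma^3}{27L^2}=\frac{64M\kappa^2}{27\sigma}.
\]
By Lemma \ref{lem:mass}, $\bar g=\int(g-u^\top c_t)\,d\nu$, so $\E_t|\bar g|\le b$ too. Put $Y=g-\bar g$. Since $|g|,|\bar g|\le L$,
\begin{equation}\label{eq:moments}
\E_tY\ge\E_t[u^\top c_t]-2b,\qquad
\E_tY^2\le\sigma^2+3Lb,\qquad
\E_t|Y|^3\le M\sigma^3+7L^2b .
\end{equation}
Let $y=F-1=\lambda\varphi Y$, so that $|y|\le1/(2(1+\rho))$. In the binomial series of $(1+y)^{-\rho}$, each term is then at most half the previous one in absolute value. The cubic coefficient is at most $\rho(1+\rho)^2/3$ in absolute value. Thus
\[
F^{-\rho}\le1-\rho y+\tfrac12\rho(1+\rho)y^2+\tfrac23\rho(1+\rho)^2|y|^3 .
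\]
We take expectations and use \eqref{eq:geom}, \eqref{eq:moments}, $\varphi\le1$ and $(1+\rho)\lambda\le\kappa/\sigma^2$:
\[
\E_tF^{-\rho}\le1-\rho\lambda\varphi\Big[(\kappa-2b)-\Big(\frac\kappa2+\frac{3b}8\Big)-\Big(\frac{2M\kappa^2}{3\sigma}+\frac{7b}{24}\Big)\Big]+\frac{2\rho\lambda\sigma}T .
\]
The square bracket equals $\kappa/2-\frac{566}{81}M\kappa^2/\sigma$, which is at least $\kappa/2-7M\kappa^2/\sigma$. Since $\lambda=s\kappa/\sigma^2$ and $\rho s\le1$,
\[
\E_tF^{-\rho}\le1-\rho s\,C_-\varphi+\frac2T\le\exp\Big\{-\frac{\rho\,C_-}{1+\rho}I_t^j+\frac3T\Big\}.
\]

\noindent\textit{Parts b) and c).} Take $S=(0,1)$. The two quadratic coefficients in $\psi_t$ add up to $\rho_t(1+\rho_t)/2$. By \eqref{A2} and \eqref{eq:geom},
\[
\E_tF^{-\rho_t}\le1-\rho_t\lambda\Big(\kappa\varphi-\frac{2\sigma}T\Big)+\frac{\rho_t(1+\rho_t)}2\lambda^2\sigma^2\varphi
\le1-\frac{\rho_t}{1+\rho_t}\Big(CI_t^j-\frac2T\Big).
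\]
For $0<\rho\le\rho_t$, Jensen's inequality then gives
\[
\E_tF^{-\rho}\le\exp\Big\{-\frac{\rho}{1+\rho_t}\Big(CI_t^j-\frac2T\Big)\Big\}.
\]
This proves b), with $\epsilon_t=2/T$. For c), use $1/(1+\rho_t)\ge1-\rho_t$ and $C\le1/2$, and take $\epsilon_t=\rho(\rho_t/2+2/T)$. These sum to at most $\rho(\sqrt T+2)\le3$.
\end{proof}

\begin{lemma}\label{lem:lyap}
Suppose $\Drift(\rho,a)$ holds with interval $S$, and let $G=G_j(S)$. For $0\le n\le T$, on the event $\{W_n(G)>0\}$,
\[
\E_n\exp\Big\{a\sum_{t=n}^{T-1}I_t^j\Big\}\le e^3\,W_n(G)^{-\rho}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:update}, $W_{t+1}(G)\ge\int_GF_t\,dW_t$. Jensen's inequality gives
\[
W_{t+1}(G)^{-\rho}\le W_t(G)^{-\rho}\int_GF_t^{-\rho}\,\frac{dW_t}{W_t(G)} .
\]
Since $I_t^j$ is known before $c_t$ is observed, the process $W_t(G)^{-\rho}\exp\{\sum_{i=n}^{t-1}(aI_i^j-\epsilon_i)\}$ is a supermartingale for $n\le t\le T$. By Lemma \ref{lem:mass}, $W_T(G)^{-\rho}\ge1$.
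\end{proof}

\subsubsection{From the queries to the estimate.}

Let $\mathcal E_j$ be the event
\[
\#\{t<T:r_j<\|x_t-\xs\|\le9r_j\}\ \ge\ n_j(\xs).
\]

\begin{lemma}\label{lem:output}
If none of $\mathcal E_1,\dots,\mathcal E_J$ occurs, then $\|\hat x_T-\xs\|\le6r_J$.
\end{lemma}

\begin{proof}
We show by induction that $\|y_j-\xs\|\le2r_j$ for $j\le J$. This holds for $j=0$. If it holds for $j-1$, then $\xs$ is feasible in \eqref{eq:output}. So $n_j(y_j)\ge n_j(\xs)$ and $\|y_j-\xs\|\le8r_j$. If $\|y_j-\xs\|>2r_j$, then every $x\in B(y_j,r_j)$ satisfies $r_j<\|x-\xs\|\le9r_j$, and $\mathcal E_j$ occurs. This completes the induction. Finally, $\|\hat x_T-y_J\|\le\sum_{j>J}4r_j=4r_J$.
\end{proof}

\begin{proposition}\label{prop}
Let $H=[2(1+\rho)\Lambda^3/\mu_z]^\rho$. If $\Drift(\rho,a)$ holds, then
\begin{equation}\label{eq:best}
\Pp\Big(\min_{t<T}\|x_t-\xs\|>z\Big)\le e^3He^{-aT}.
\end{equation}
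If $\Drift(\rho',2a)$ also holds, and $H'=[(1+\rho')\Lambda^{3d+5}]^{\rho'}$, then
\begin{equation}\label{eq:est}
\Pp(\|\hat x_T-\xs\|>z)\le\Lambda\,e^{6+2a}HH'e^{-aT}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\mu_z>0$. Let $J$ be the least integer with $6r_J\le z$. Then $r_J>z/12$. Also $\Lambda\ge\max\{6,J+2,T+2\}$, so $w_n\ge\Lambda^{-2}$ for $n\le\max\{J,T\}$. For $j\le J$,
\[
W_0(G_j(S))=w_0w_j|S|\,\mu\big(B(\xs,r_j/(2T))\big)\ge\frac{\mu_z}{2(1+\rho)\Lambda^3}.
\]
Lemma \ref{lem:lyap} therefore gives
\begin{equation}\label{eq:first}
\E\exp\Big\{a\sum_{t<T}I_t^j\Big\}\le e^3H .
\end{equation}
On the event in \eqref{eq:best}, $I_t^J=1$ for all $t<T$. So \eqref{eq:best} follows from Markov's inequality.

For \eqref{eq:est}, fix $1\le j\le J$. Let $\tau$ be the first $t<T$ with $\|x_t-\xs\|\le9r_j$, and let $\tau=T$ if there is none. Put $N=\sum_{\tau<t<T}I_t^j$. At most $N+1$ queries satisfy $r_j<\|x_t-\xs\|\le9r_j$, while $n_j(\xs)\ge T-\tau-N-1$. Hence
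\begin{equation}\label{eq:count}
\mathcal E_j\subseteq\{\tau+2N\ge T-2\}.
\end{equation}
Suppose $\tau<T$. The ball $B(\xs,r_j/(2T))$ lies inside $B(x_\tau,10r_j)$ and has a fraction $(20T)^{-d}$ of its volume. The projection $\Pi_\X$ maps the smaller ball into itself. Let $S'$ be the interval for $\Drift(\rho',2a)$. Since $20T\le\Lambda^3$, the weight added at time $\tau+1$ ensures that
\[
W_{\tau+1}(G_j(S'))\ge w_{\tau+1}w_j|S'|(20T)^{-d}\ge\frac1{(1+\rho')\Lambda^{3d+5}} .
\]
This bound does not involve $\mu_z$. Applying Lemma \ref{lem:lyap} at time $n+1$ on each event $\{\tau=n\}$, $n<T$, gives $\E_{n+1}e^{2aN}\le e^3H'$. On $\{\tau=T\}$ we have $e^{2aN}=1\le e^3H'$. Since $\tau\le\sum_{t<T}I_t^j$, the bound \eqref{eq:first} gives
\[
\E\,e^{a\tau+2aN}\le e^3H'\,\E\,e^{a\tau}\le e^6HH'.
\]
By \eqref{eq:count} and Markov's inequality, $\Pp(\mathcal E_j)\le e^{6+2a}HH'e^{-aT}$. Summing over $j$ and applying Lemma \ref{lem:output} proves \eqref{eq:est}.
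\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
For a), take $a=\rho C_-/(1+\rho)$ and $\rho'=2\rho/(1-\rho)$. Then $\rho'C_-/(1+\rho')=2a$, so Lemma \ref{lem:drift}a) supplies both drift conditions for \eqref{eq:est}. For b), take $a=\rho C/(1+2\rho)$ and $\rho'=\bar\rho=2\rho$, and use Lemma \ref{lem:drift}b). For c), use \eqref{eq:best} and Lemma \ref{lem:drift}b) with $\bar\rho=\rho$. In each case $a\le1/2$ and $\Lambda\ge6$, so the constant factors are absorbed into $\Lambda^K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Put $\sigma_0^2=\sigma^2-\kappa^2$. Let $\mathbb Q$ be the law of the run when the algorithm is fed pure noise, $c_t=\sigma_0Z_t$. Let $\mathcal H_\theta$ be the event that one of $x_0,\dots,x_{T-1},\hat x_T$ lies in $B(\theta,z)$. By Fubini's theorem and regularity,
\begin{equation}\label{eq:volume}
\int\mathbb Q(\mathcal H_\theta)\,\mu(d\theta)\le(T+1)Az^k=\delta .
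\end{equation}
Choose $\theta\in\Theta$ with $\mathbb Q(\mathcal H_\theta)\le\delta$.

Let $v_t$ be the unit vector multiplying $\kappa$ in \eqref{eq:cone}, and let $S_T=\sum_{t<T}v_t^\top c_t/\sigma_0$. The algorithm's own randomness has the same law under $\Pp_\theta$ and $\mathbb Q$. So the log-likelihood ratio of the first $T$ steps is
\[
\ell_T=\log\frac{d\Pp_\theta}{d\mathbb Q}=\sqrt{2C_+}\,S_T-C_+T .
\]
Each $v_t$ is determined before $c_t$ is drawn. Hence $S_T$ is $N(0,T)$ under $\mathbb Q$ and $N(\sqrt{2C_+}\,T,T)$ under $\Pp_\theta$, whatever the algorithm. By the Neyman--Pearson lemma,
\[
\Pp_\theta(\mathcal H_\theta)\le\Pp_\theta\big(S_T\ge-\sqrt T\,\Phi^{-1}(\delta)\big)=\Phi\big(\Phi^{-1}(\delta)+\sqrt{2C_+T}\big).
\]
Taking complements gives the result.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:trade} and Theorem \ref{thm:main}}

\begin{proof}[Proof of Corollary \ref{cor:trade}]
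Take $z=e^{-RT}$. Then $-\Phi^{-1}(\delta)=(1+o(1))\sqrt{2kRT}$. So whenever $0<kR<C_+$, the bound in Theorem \ref{thm:lower} equals
\begin{equation}\label{eq:sphere}
\exp\big\{-T(\sqrt{C_+}-\sqrt{kR})^2+o(T)\big\}.
\end{equation}
This gives the right-hand inequality for both events.

Next, $\mu_z\ge e^{-kRT-o(T)}$ uniformly over $\xs\in\Theta$. Theorem \ref{thm:tail}c) therefore gives the exponent $\rho C/(1+\rho)-\rho kR$. At $\rho=\sqrt{C/(kR)}-1$ this is $(\sqrt C-\sqrt{kR})^2$. The argument for $\hat x_T$ is the same with Theorem \ref{thm:tail}a) and $C_-$. There, $kR>C_-/4$ ensures that $\rho<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Multiplying \eqref{eq:sphere} by $z^p=e^{-pRT}$ gives a lower bound on $\mathcal R_T(p)$ for every $p>0$. With $\sqrt{kR}=k\sqrt{C_+}/(k+p)$, its exponent is
\[
pR+(\sqrt{C_+}-\sqrt{kR})^2=\frac{p}{k+p}C_+ .
\]
This proves the right-hand inequality, with or without \eqref{A3}.

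For the left-hand inequality we may assume $C_->0$, since the error is at most $1$. Let $p<k$. Apply Theorem \ref{thm:tail}a) with $\rho=p/k$, and put $a=pC_-/(k+p)$. By regularity, $\mu_z^{-\rho}\le A^\rho(24T/z)^p$. For $z\ge z_0:=e^{-T/p}$ we have $\Lambda=O(T)$. Thus, uniformly over problems,
\[
\E\|\hat x_T-\xs\|^p\le z_0^p+\int_{z_0}^1pz^{p-1}\,\Pp(\|\hat x_T-\xs\|>z)\,dz\le e^{-T}+O(T^{K+p+1})\,e^{-aT}.
\]
Since $a<1$, this proves the claim for $p<k$. Rule I does not depend on $p$, and the moments of the error decrease in $p$. So the case $p=k$ follows by letting $p\uparrow k$. Without \eqref{A3}, the same calculation with Theorem \ref{thm:tail}b) gives $a=pC/(k+2p)$ for every $p>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:as}}

\begin{proof}
For a), we may assume $k(\xs)<\infty$. Fix $R>0$ with $k(\xs)R<C$, and take $z=e^{-RT}$. Then $-\log\mu_z\le(k(\xs)R+o(1))T$. By Lemma \ref{lem:drift}c), we can apply \eqref{eq:est} with $\rho=1/(2\sqrt T)$, $\rho'=2\rho$ and $a=\rho C$. This gives
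\[
\Pp\big(\|\hat x_T-\xs\|>e^{-RT}\big)\le\exp\big\{-\tfrac12\big(C-k(\xs)R-o(1)\big)\sqrt T\big\}.
\]
These probabilities are summable. Apply the Borel--Cantelli lemma and let $R$ increase to $C/k(\xs)$ along a sequence.

For b), fix $R$ and $\gamma$ with $C_+<\gamma<kR$. We use the notation of the proof of Theorem \ref{thm:lower}, with $z=e^{-RT}$. For each $\theta$,
\[
\Pp_\theta(\mathcal H_\theta)\le\Pp_\theta(\ell_T>\gamma T)+e^{\gamma T}\mathbb Q(\mathcal H_\theta).
\]
Under $\Pp_\theta$, the variable $\ell_T$ is $N(C_+T,2C_+T)$. With \eqref{eq:volume}, this gives
\[
\int\Pp_\theta\big(\|\hat x_T-\theta\|\le e^{-RT}\big)\,\mu(d\theta)\le e^{-(\gamma-C_+)^2T/(4C_+)}+(T+1)Ae^{-(kR-\gamma)T}.
\]
The right-hand side is summable in $T$, so the integrand is summable for $\mu$-almost every $\theta$. Apply the Borel--Cantelli lemma and let $R$ decrease to $C_+/k$ along a sequence.
\end{proof}

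\subsection{Proof of Theorem \ref{thm:psgd}}

We show that the rescaled error has negative drift in a narrow band, and that crossing the band is unlikely when $d$ is large.

\begin{proof}
Put $m=\kappa^2/(d\sigma^2)\le1/d$ and $Y_t=\|x_t-\xs\|^2/b_t^2$, so that $Y_0\le1$. Let $v_t$ be a unit vector with $x_t-\xs=\|x_t-\xs\|v_t$. Since projection is nonexpansive,
\[
Y_{t+1}\le\big(1+(1-\eta)m\big)\Big[Y_t-\frac{2m}{\kappa}\sqrt{Y_t}\;v_t^\top c_t+m\frac{\|c_t\|^2}{d\sigma^2}\Big]=:Y_t+\xi_t .
\]
Condition \eqref{A2} gives $\E_t\|c_t\|^2\le d\sigma^2$. With \eqref{A1},
\[
\E_t\xi_t\le(1-\eta)mY_t+\big(1+(1-\eta)m\big)\,m\,(1-2\sqrt{Y_t}).
\]
This is at most $3m$ when $Y_t\le1$. In the band $|\sqrt{Y_t}-1|\le\sqrt\eta/4$, we have $1-2\sqrt{Y_t}<0$ and $Y_t\ge9/16$. There,
\[
\E_t\xi_t\le m\big[(1-\sqrt{Y_t})^2-\eta Y_t\big]\le-\eta m/2 .
\]

By Jensen's inequality over the coordinates, $\E_t\exp\{\|c_t\|^2/(M'd\sigma^2)\}\le2$. Also $m\le m\sigma/\kappa=\sqrt{m/d}\le1/d$. So when $Y_t\le2$, the conditional sub-exponential norm of $\xi_t-\E_t\xi_t$ is at most $\sqrt{m/d}$ times a constant depending on $M'$. A centered variable $X$ with sub-exponential norm at most $\beta$ satisfies $\log\E e^{\gamma X}\le(K_0\beta\gamma)^2$ for $|\gamma|\le1/(K_0\beta)$, where $K_0$ is absolute \cite[Proposition 2.7.1]{Vershynin}. Hence there is $K_1\ge1$, depending only on $M'$, such that
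\[
\log\E_te^{\gamma\xi_t}\le\gamma\,\E_t\xi_t+K_1\gamma^2m/d\qquad\text{for }0\le\gamma\le d/K_1\text{ and }Y_t\le2 .
\]
Take $\gamma=\eta d/(2K_1)$. The last term is then $\gamma\eta m/2$, and $\gamma m\le1/2$. So $\E_te^{\gamma\xi_t}\le1$ in the band, and $\E_te^{\gamma\xi_t}\le e^{7/4}<6$ below it.

Let $\tau$ be the first time that $Y_t$ is above the band. Below the band $Y_t<1$, so
\[
\E e^{\gamma Y_{(t+1)\wedge\tau}}\le\E e^{\gamma Y_{t\wedge\tau}}+6e^\gamma .
\]
Since $Y_\tau\ge1+\sqrt\eta/2$, we obtain $\Pp(\tau\le T)\le(1+6T)e^{-\gamma\sqrt\eta/2}$. Before $\tau$ we have $\|x_t-\xs\|\le2b_t$. The theorem follows with $c=1/(4K_1)$.
\end{proof}

\section{Applications}\label{sec:apps}

\noindent\textbf{Active Constraints.}
Let $\X$ be a polytope. Let $\mu$ be the average of the uniform distributions on its faces, including the vertices and $\X$ itself. Suppose $\xs$ lies on a face of dimension $k$. Shrinking the face towards $\xs$ by a factor $r$ places it inside $B(\xs,r)$, so $k(\xs)\le k$. The algorithm of Theorem \ref{thm:as}a) therefore converges at rate at least $C/k$, without being told which constraints are active. At a vertex it converges faster than any linear rate. For $k\ge1$, apply Theorem \ref{thm:as}b) to the face with its uniform distribution. At almost every point of the face, no algorithm exceeds the rate $C_+/k$ on the cone problem. So one algorithm is optimal on all these faces at once, up to the factor $1-\kappa^2/\sigma^2$.

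\smallskip
\noindent\textbf{Sparse Regression with Outliers.}
Let $\X$ be the ball of diameter $1$ centered at the origin, and let $\xs$ have at most $k$ nonzero entries. We receive independent pairs $(a,b)$ with $a\sim N(0,I_d)$ and $b=a^\top\xs+\xi$. The corruption $\xi$ is independent of $a$, equals zero with probability $q>0$, and is otherwise arbitrary. The absolute loss has subgradient $c=\operatorname{sign}(a^\top x-b)\,a$, which satisfies \eqref{A2} with $\sigma=1$. For $r=\|x-\xs\|>0$,
\[
\E[c]^\top(x-\xs)=r\sqrt{2/\pi}\;\E e^{-\xi^2/(2r^2)}\ge q\sqrt{2/\pi}\;r .
\]
So $C=q^2/\pi$. Let $\mu$ be the average of the uniform distributions on the $k$-dimensional coordinate sections of $\X$. Theorem \ref{thm:as}a) gives almost sure linear convergence at rate at least $q^2/(\pi k)$, whatever the ambient dimension.

\section{Conclusions}

At a sharp minimum, the limits of stochastic approximation are set by $C=\kappa^2/(2\sigma^2)$ and by the dimension $k$ of the set of possible optima. In heavy traffic the optimal exponent is $C/k$ along almost every run, and $C/(k+1)$ for the expected error. Cones with Gaussian noise are asymptotically the hardest problems, so non-convexity and unknown noise cost nothing at this order. We have not found the exact exponents at a fixed ratio $\kappa/\sigma$, nor treated sets of optima with more than one point.

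\begin{thebibliography}{99}\small
\bibitem{BW} O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{J. Mach. Learn. Res.} 3, 2002.
\bibitem{BZ} M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. \emph{Probl. Inf. Transm.} 10, 1974.
\bibitem{Catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
\bibitem{DDC} D. Davis, D. Drusvyatskiy and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.} 52, 2024.
\bibitem{Delyon} B. Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14, 2009.
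\bibitem{DR} J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.} 49, 2021.
\bibitem{EKS} E. Emamjomeh-Zadeh, D. Kempe and V. Singhal. Deterministic and probabilistic binary search in graphs. \emph{STOC}, 2016.
\bibitem{FHW} P. Frazier, S. Henderson and R. Waeber. Probabilistic bisection converges almost as quickly as stochastic approximation. arXiv:1612.03964.
\bibitem{GSE} P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.
\bibitem{Gallager} R. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inf. Theory} 11, 1965.
\bibitem{Goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Program.} 13, 1977.
\bibitem{GP} L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.
\bibitem{Hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14, 1982.
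\bibitem{Horstein} M. Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inf. Theory} 9, 1963.
\bibitem{LWY} K. Law, N. Walton and S. Yang. Exponential concentration in stochastic approximation. arXiv:2208.07243.
\bibitem{LeCam} L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1, 1953.
\bibitem{Merhav} N. Merhav. Exponential error bounds on parameter modulation--estimation for discrete memoryless channels. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{PJ} B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{RR} M. Raginsky and A. Rakhlin. Information-based complexity, feedback and dynamics in convex programming. \emph{IEEE Trans. Inf. Theory} 57, 2011.
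\bibitem{RS} A. Ramdas and A. Singh. Optimal rates for first-order stochastic convex optimization under Tsybakov noise condition. arXiv:1207.3012.
\bibitem{SZ} Y. Sompolinsky and A. Zohar. Secure high-rate transaction processing in Bitcoin. \emph{Financial Cryptography and Data Security}, 2015.
\bibitem{vP} B. van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WFH} R. Waeber, P. Frazier and S. Henderson. Bisection search with noisy responses. \emph{SIAM J. Control Optim.} 51, 2013.
\bibitem{XLY} Y. Xu, Q. Lin and T. Yang. Stochastic convex optimization: faster local growth implies faster global convergence. \emph{ICML}, 2017.
\bibitem{YBR} Y. Yu, M. Banerjee and Y. Ritov. The root finding problem revisited: beyond the Robbins--Monro procedure. arXiv:2508.17591.
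\end{thebibliography}

\appendix
\section{Appendix to Section \ref{sec:proofs}: Proof of Lemma \ref{lem:ineq}}

\begin{proof}
Write $a=(2+\rho)/6$ and $b=\rho(1+2\rho)/6$. Since $\rho^2<4b$ and $1<4a$, both $P$ and $Q$ are positive. Let $f=\log P+\rho\log Q$. Then
\begin{align*}
P(y)Q(y)f'(y)&=(2by-\rho)Q(y)+\rho(1+2ay)P(y)\\
&=\big[2(b+\rho a)-\rho(1+\rho)\big]y+\big[(2+\rho)b-\rho(1+2\rho)a\big]y^2+2ab(1+\rho)y^3 .
\end{align*}
Both square brackets vanish, so $f'(y)$ has the sign of $y$. Since $f(0)=0$, we have $f\ge0$ on $\mathbb R$. This is the required inequality.
\end{proof}

\end{document}
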